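\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Rad}{\operatorname{Rad}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the sample complexity bound\\ for unrestricted learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mendelson's sample complexity bound for learning an arbitrary class $F$ from heavy-tailed data, relative to the squared loss. His procedure plays a median-of-means tournament in $F$, and then a second one among the midpoints of the winners.

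We show that the first tournament is enough: the midpoint of two winners that appear to be almost as far apart as possible already has the required accuracy. This removes the second, data-dependent term from the sample complexity. The only probabilistic tool is the standard Rademacher bound for bounded Lipschitz functions. A few more lines give the theorem for the original two-round procedure.
\end{abstract}

\section{Unrestricted procedures and their sample complexity}

Let $F$ be a class of square-integrable functions on a probability space $(\Omega,\mu)$, let $X$ have law $\mu$, and let $Y$ be a square-integrable target. The \emph{risk} of a function $f$ is
$$
R(f)=\E(f(X)-Y)^2,
$$
and $f^*$ denotes a minimizer of the risk in $F$. A learner sees independent copies $Z_i=(X_i,Y_i)$ of the pair $(X,Y)$, whose distribution is unknown. Given an accuracy $\eps>0$ and a confidence parameter $0<\delta<1$, the learner has to produce a function $\tilde f$ such that
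$$
R(\tilde f)\le R(f^*)+\eps \quad\text{with probability at least } 1-\delta.
$$
The number of observations needed is the \emph{sample complexity}. When $F$ is not convex, insisting on $\tilde f\in F$ can force this number to be of order $1/\eps^2$, even for a class of two functions. One therefore allows \emph{unrestricted} procedures, whose output may lie outside $F$.

Mendelson \cite{Men17} constructed an unrestricted procedure for almost arbitrary classes, and bounded its sample complexity by the parameters that govern convex problems. The purpose of this note is to give a short, self-contained proof of that theorem.

We use the following notation. The $L_2$ norm is denoted by $\|\cdot\|$. A learning problem is a triplet $T=(H,X,Y)$. Its risk minimizer is $h^*$, and we write $\zeta=h^*(X)-Y$ and $\sigma_T=\|\zeta\|$. As in \cite{Men17}, the minimizers that are mentioned are assumed to exist, and measurability is taken for granted.

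\subsection{The complexity parameters}

For a class $G$ and independent random signs $\omega_i$ that are independent of the sample, put
$$
\Rad_k(G)=\E\sup_{g\in G}\Bigl|\frac1k\sum_{i=1}^k\omega_i g(Z_i)\Bigr|.
$$
We will use the fact that
\begin{equation}\label{eq:mono}
\Rad_k(G)\ \text{is nonincreasing in } k, \quad\text{and}\quad k\Rad_k(G)\ \text{is nondecreasing in } k.
\end{equation}
The first statement holds because an average is the mean of its leave-one-out averages. The second is Jensen's inequality in the last sign.

\begin{Definition}
For $T=(H,X,Y)$ let $H_{h^*,r}=\{\lambda(h-h^*): h\in H,\ 0\le\lambda\le1,\ \lambda\|h-h^*\|\le r\}$, and set
\begin{align*}
N_{\rm int}(T,r,c)&=\min\{k:\Rad_k(H_{h^*,r})\le cr\},\\
N_{\rm ext}(T,r,c)&=\min\{k:\Rad_k(\zeta\cdot H_{h^*,r})\le cr^2\}.
\end{align*}
\end{Definition}

The lower bounds that make these parameters a natural benchmark are discussed in \cite[Section 1]{Men17}.

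\subsection{Earlier work}

Median-of-means tournaments were introduced by Lugosi and Mendelson \cite{LM} for convex problems. The tournament used here is the one from \cite{Men17}. Its analysis there requires nets, a lower bound on quadratic forms that is stable under the removal of coordinates, separate control of the oscillations around each net, and Sudakov's inequality for Bernoulli processes. The later treatment of the quadratic term in \cite{MenSB} also proceeds through nets and stable lower bounds. The recent results of \cite{BM25,Men26} replace Rademacher averages by gaussian ones. They assume prior information on distances, as well as convexity or a Bernstein-type condition, and so do not cover the present setting.

A common way of handling a non-convex class is to select one or more promising functions, and then to compare risks again among their convex combinations \cite{Aud,LecMen,MenAgg,Men17}; see also \cite{KRV,MVZ}.

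Our proof makes two changes.
\begin{description}
\item{$\bullet$} \emph{The second comparison is dropped.} The excess risk of every winner is small compared with the squared diameter of the set of winners, up to a term of order $\eps$. Averaging two winners that are almost diametrically opposed gains more than that. To our knowledge this selection rule is new.
\item{$\bullet$} \emph{The excess loss is treated as a single function.} After normalizing it and truncating its quadratic part, the usual median-of-means argument applies directly. None of the tools listed above is needed.
\end{description}

The ingredients of the second change are known. Passing to a bounded Lipschitz minorant and applying contraction is standard in lower bounds on quadratic processes; see \cite{MenACM}, \cite[Chapter 14]{Wai} and, for robust regression, \cite{OR}. The median-of-means argument is the one applied to the multiplier term in \cite{Men17}, and similar arguments are used in \cite{LL}. The use of midpoints of winners, and the computation for the second round in Theorem \ref{thm:det}, come from \cite[Section 4.1]{Men17}.

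\section{The main result in detail}

The only assumption is the uniform integrability condition of \cite{Men17}.

\begin{Assumption}\label{ass}
Let $U=(F+F)/2$. For each $0<\xi<1$ there is a number $\kappa(\xi)$ such that
$$
\E\, w^2(X)\mathbf 1_{\{|w|\ge\kappa(\xi)\|w\|\}}\le\xi\|w\|^2\qquad\text{for all } w\in U-U.
$$
\end{Assumption}

As in \cite{Men17}, it is used at the level $1/10$ and at one level of order $1/\kappa^2(1/10)$. Set
\begin{equation}\label{eq:kappa}
\kappa_1=\max\{\kappa(1/10),1\},\qquad \nu=\frac1{400\kappa_1^2},\qquad \kappa_2=\max\{\kappa(\nu/64),\kappa_1\}.
\end{equation}

\begin{Definition}
For $T=(H,X,Y)$, let $L_T$ be the least nonnegative constant for which
$$
\|(h-h^*)\zeta\|\le L_T\sigma_T\|h-h^*\|\qquad\text{for all } h\in H.
$$
Given constants $c_1,c_2$ and $\Lambda\ge0$, put
$$
N_0(T,\Lambda)=N_{\rm int}(T,\sqrt\eps,c_1)+N_{\rm ext}(T,\sqrt\eps,c_1)+c_2\Bigl(\frac{\Lambda^2}{\eps}+1\Bigr)\log\frac{64}{\delta}.
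$$
\end{Definition}

The procedure is defined in Section \ref{sec:proc}. In outline, a tournament in $F$, based on $2N_1$ observations, returns a set of winners $F_1\subset F$ and a distinguished midpoint $\hat f\in\bar F_1=(F_1+F_1)/2$. An optional second tournament in $\bar F_1$, based on $2N_2$ new observations, returns a set $F_2\subset \bar F_1$. The number $N_2$ may depend on the first sample. Write $T=(F,X,Y)$ and $\bar T_1=(\bar F_1,X,Y)$.

\begin{framed}
\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass} there are constants $c_1,c_2>0$, depending only on $\kappa_1$ and $\kappa_2$, with the following property. If $N_1\ge N_0(T,L_T\sigma_T)$, then with probability at least $1-\delta$:
\begin{description}
\item{$(a)$} $R(\hat f)\le R(f^*)+\eps$.
\item{$(b)$} If $N_2\ge N_0(\bar T_1,L_T\sigma_T)$, then $R(f)\le R(f^*)+\eps$ for every $f\in F_2$.
\item{$(c)$} If $N_2\ge N_0(\bar T_1,L_{\bar T_1}\sigma_{\bar T_1})$, then the conclusion of $(b)$ holds and $F_2\ne\emptyset$.
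\end{description}
\end{Theorem}
\end{framed}

The main theorem of \cite{Men17} states that $2N_0(T,L_T\sigma_T)+2N_0(\bar T_1,L_T\sigma_T)$ observations suffice for accuracy $\eps$ and confidence $1-\delta$, the output being any member of $F_2$. Part $(b)$ is that statement. Part $(a)$ gives the same guarantee without the second summand. The output always belongs to $(F+F)/2$, so it belongs to $F$ when $F$ is convex.

\begin{Remark}\label{rem:empty}
A member of $F_2$ can be chosen only if $F_2\neq\emptyset$. In \cite{Men17} this is obtained by applying the one-round estimate to $\bar T_1$, which calls for the sample size in $(c)$. With the sample size in $(b)$, which is the one stated there, $F_2$ can be empty; Appendix \ref{sec:empty} gives an example. In that case we return $\hat f$. By $(a)$ and $(b)$, the original procedure completed in this way satisfies the bound exactly as it is stated in \cite{Men17}.
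\end{Remark}

\section{The procedure in detail}\label{sec:proc}

One round takes a class $H$ and a sample $(Z_i)_{i=1}^{2N}$. Put
$$
r^2=\frac{\eps}{40\kappa_1^2},\qquad \ell=\Bigl\lceil\frac{N}{5\kappa_1^2}\Bigr\rceil,\qquad n=\Bigl\lceil8\log\frac{64}\delta\Bigr\rceil,\qquad m=\Bigl\lfloor\frac Nn\Bigr\rfloor.
$$

\subsubsection*{$\mP_1$ -- distances and tolerances}

Let $\mP_1(f,h)$ be the $\ell$-th largest of the numbers $|f-h|(X_i)$, $1\le i\le N$. The \emph{tolerance} of the pair $f,h$ is
$$
\tau(f,h)=
\begin{cases}
\eps/40 & \text{if } \mP_1(f,h)\le\kappa_1r,\\
2\nu\,\mP_1^2(f,h) & \text{otherwise.}
\end{cases}
$$
It is symmetric in $f$ and $h$, and the only other property we need is
\begin{equation}\label{eq:tau}
2\nu\max\{\mP_1^2(f,h),r^2\}\le\tau(f,h)\le2\nu\,\mP_1^2(f,h)+\frac{\eps}{40}.
\end{equation}

\subsubsection*{$\mP_2$ -- the matches}

Fix disjoint blocks $I_1,\dots,I_n\subset\{N+1,\dots,2N\}$ of size $m$, and let
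$$
\B_{h,f}(j)=\frac1m\sum_{i\in I_j}\bigl((h(X_i)-Y_i)^2-(f(X_i)-Y_i)^2\bigr).
$$

\begin{Definition}
Write $f\succ h$ if $\B_{h,f}(j)\ge-\tau(f,h)$ for more than $n/2$ indices $j$. The set of \emph{winners} is $\mP_2(H)=\{f\in H: f\succ h\ \text{for all } h\in H\}$.
\end{Definition}

This is the tournament of \cite[Section 3]{Men17} with $\theta_1=8$, $\theta_2=\kappa_1^2$, $\theta_3=2\nu$ and $\theta_4=\kappa_1$. These values have the orders of magnitude chosen at the end of the proof there.

\begin{framed}
\begin{description}
\item{(i)} Play a round in $F$ with $N=N_1$, and set $F_1=\mP_2(F)$.
\item{(ii)} Let $t=\sup\{\tau(f,h):f,h\in F_1\}$. Choose $f,h\in F_1$ with $\tau(f,h)\ge t/2$ and set
$$
\hat f=\frac{f+h}{2}.
$$
If $F_1=\emptyset$ or $t=\infty$, let $\hat f$ be any member of $F$.
\item{(iii)} (Only for parts $(b)$ and $(c)$.) Play a round in $\bar F_1$ with $N=N_2$ and an independent sample, and set $F_2=\mP_2(\bar F_1)$.
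\end{description}
\end{framed}

\section{Proof of Theorem \ref{thm:main}}

We first deduce the theorem's conclusions from two conditions on the sample, using the parallelogram law. We then verify both conditions by means of one standard inequality.

\subsection{The deterministic part}

Consider a round in a class $H$, and put $d_h=\max\{\|h-h^*\|,r\}$. Let $\rho\ge r$; part $(a)$ uses only $\rho=r$. The two conditions are as follows.

\begin{framed}
\begin{description}
\item{$(1)$} For all $f,h\in H$,
$$
\tau(h,h^*)\ge\nu d_h^2\qquad\text{and}\qquad 40\,\tau(f,h)\le\|f-h\|^2+\eps+\nu\max\{d_f,d_h\}^2.
$$
\item{$(2_\rho)$} For every $h\in H$ there are more than $n/2$ indices $j$ such that
$$
\B_{h,h^*}(j)\ge R(h)-R(h^*)-\nu\max\{\|h-h^*\|,\rho\}^2.
$$
\end{description}
\end{framed}

\begin{Lemma}\label{lem:win}
Under $(1)$ and $(2_\rho)$, every winner $h$ satisfies
\begin{equation}\label{eq:win}
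R(h)-R(h^*)\le\tau(h,h^*)+\nu\max\{\|h-h^*\|,\rho\}^2\le\frac1{20}\max\{\|h-h^*\|^2+\eps,\rho^2\}.
\end{equation}
If $\rho=r$, then $h^*$ is a winner.
\end{Lemma}

\begin{proof}
If $h\succ h^*$, then $\B_{h,h^*}(j)\le\tau(h,h^*)$ for more than $n/2$ indices. One of them also satisfies the inequality in $(2_\rho)$, which proves the first bound. The second follows from $(1)$, because $(1+\nu)/40+\nu\le1/20$. If $\rho=r$, then for every $h\in H$ we have $\B_{h,h^*}(j)\ge-\nu d_h^2\ge-\tau(h,h^*)$ for more than $n/2$ indices, so $h^*\succ h$.
\end{proof}

\begin{Theorem}\label{thm:det}
If the first round satisfies $(1)$ and $(2_r)$, then $s=\sup_{f\in F_1}\|f-f^*\|$ is finite and $R(\hat f)\le R(f^*)+\eps$. If, in addition, the second round satisfies $(1)$ and $(2_\rho)$ with $\rho^2=4s^2+\eps$, then $R(h)\le R(f^*)+\eps$ for every $h\in F_2$.
\end{Theorem}

\begin{proof}
By the parallelogram law,
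\begin{equation}\label{eq:par}
R\Bigl(\frac{f+h}2\Bigr)=\frac{R(f)+R(h)}2-\frac{\|f-h\|^2}4.
\end{equation}
Lemma \ref{lem:win} shows that $f^*\in F_1$ and, together with \eqref{eq:par}, that for $f\in F_1$,
\begin{equation}\label{eq:gain}
0\le R\Bigl(\frac{f+f^*}2\Bigr)\le R(f^*)+\frac{\eps-9\|f-f^*\|^2}{40}.
\end{equation}
Hence $s<\infty$, and by $(1)$ also $t<\infty$.

Every $f\in F_1$ satisfies $\nu d_f^2\le\tau(f,f^*)\le t$, and therefore $R(f)\le R(f^*)+2t$ by \eqref{eq:win}. For the pair $f,h$ that defines $\hat f$, condition $(1)$ gives $20t\le\|f-h\|^2+\eps+t$. Thus, by \eqref{eq:par},
$$
R(\hat f)\le R(f^*)+2t-\frac{19t-\eps}4\le R(f^*)+\frac\eps4.
$$

For the second round, let $h^*$ be the minimizer in $\bar F_1$. The midpoints in \eqref{eq:gain} belong to $\bar F_1$, so $R(h^*)\le R(f^*)+(\eps-9s^2)/40$. The diameter of $\bar F_1$ is at most $2s$. By \eqref{eq:win}, every $h\in F_2$ satisfies
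\[
R(h)\le R(h^*)+\frac{4s^2+\eps}{20}\le R(f^*)+\frac{3\eps-s^2}{40}.\qedhere
\]
\end{proof}

\subsection{The random components}

The following is the usual Rademacher bound. It is the combination of symmetrization \cite[Lemma 11.4]{BLM}, the bounded differences inequality \cite[Theorem 6.2]{BLM}, and the contraction inequality \cite[Theorem 4.12]{LT}. The last of these states that $\Rad_k(\phi\circ G)\le2L\Rad_k(G)$ when $\phi$ is $L$-Lipschitz and $\phi(0)=0$.

\begin{Theorem}\label{thm:tool}
Let $Z_1,\dots,Z_k$ be independent and identically distributed in an arbitrary space, and let $G$ be a class of real functions on that space. Let $\phi:\R\to[0,M]$ be $L$-Lipschitz with $\phi(0)=0$. For $x>0$, with probability at least $1-e^{-x}$,
$$
\sup_{g\in G}\Bigl|\frac1k\sum_{i=1}^k\phi(g(Z_i))-\E\phi(g(Z_1))\Bigr|\le4L\Rad_k(G)+M\sqrt{\frac{x}{2k}}.
$$
\end{Theorem}

We always take $x=n/8$, so each application fails with probability at most $\delta/64$. The constants in Theorem \ref{thm:main} are
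$$
c_1=\frac{\gamma}{40\kappa_1^2}\quad\text{and}\quad c_2=\frac{720\kappa_1^2}{\gamma^2},\qquad\text{where}\quad\gamma=\frac{\nu}{2000\kappa_2^2}.
$$

Fix $H\subset U$, $\Lambda\ge0$ and $N\ge N_0((H,X,Y),\Lambda)$. Let $V=r^{-1}H_{h^*,\sqrt\eps}$, and note that $(h-h^*)/d\in V$ whenever $h\in H$ and $d\ge d_h$. By \eqref{eq:mono}, and since $m\ge N/(2n)\ge N/(18\log(64/\delta))$, the lower bound on $N$ yields
\begin{equation}\label{eq:size}
\Rad_N(V)\le\gamma,\qquad \Rad_N(\zeta V)\le\gamma r,\qquad \frac{\max\{1,\Lambda/r\}}{\sqrt m}\le\gamma.
\end{equation}

Put $\phi_A(y)=\min\{y^2,A^2\}=y^2-(y^2-A^2)_+$; this function is $2A$-Lipschitz. By Assumption \ref{ass}, if $u$ is a multiple of a function in $U-U$ and $\|u\|\le1$, then
\begin{equation}\label{eq:ui}
\E(u^2-\kappa_1^2)_+\le\frac1{10}\qquad\text{and}\qquad\E(u^2-\kappa_2^2)_+\le\frac{\nu}{64}.
\end{equation}

\subsubsection*{The tolerances}

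\begin{Lemma}\label{lem:dist}
Condition $(1)$ holds with probability at least $1-\delta/32$.
\end{Lemma}

\begin{proof}
Apply Theorem \ref{thm:tool} to the class $V-V$ and to $\phi_A$, for $A=\kappa_1$ and for $A=5\kappa_1$. By \eqref{eq:size}, in both cases the deviation is at most $16A\gamma+A^2\gamma/4\le\nu$.

Given $f,h\in H$, let $d=\max\{d_f,d_h\}$, $u=(f-h)/d$ and $q=\mP_1(f,h)/d$. Then $u\in V-V$ and $\|u\|\le2$. At least $\ell$ of the numbers $|u(X_i)|$ are at least $q$, and at most $\ell-1$ of them exceed $q$. Hence
\begin{equation}\label{eq:quant}
\frac{\min\{q^2,A^2\}}{5\kappa_1^2}\le\frac1N\sum_{i=1}^N\phi_A(u(X_i))\le q^2+\frac{A^2}{5\kappa_1^2}.
\end{equation}

Take $A=5\kappa_1$. The middle term is at most $\|u\|^2+\nu<5$, so the minimum on the left is $q^2$. Thus $\mP_1^2(f,h)\le5\kappa_1^2(\|f-h\|^2+\nu d^2)$, and \eqref{eq:tau} gives the second inequality in $(1)$.

Now take $A=\kappa_1$ and $f=h^*$. If $\|h-h^*\|\ge r$ then $\|u\|=1$, and \eqref{eq:ui} and \eqref{eq:quant} give $q^2\ge\frac9{10}-\nu-\frac15\ge\frac12$. Therefore $\max\{\mP_1^2(h,h^*),r^2\}\ge d_h^2/2$ for every $h\in H$, and \eqref{eq:tau} gives the first inequality in $(1)$.
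\end{proof}

\subsubsection*{The matches}

In the next lemma, the choice $f_0=h^*$, $\rho=r$ is all that parts $(a)$ and $(c)$ require.

\begin{Lemma}\label{lem:match}
Let $\rho\ge r$. Suppose that some $f_0\in U$ satisfies
\begin{equation}\label{eq:anchor}
\|f_0-h^*\|\le\rho\quad\text{and}\quad\|(h-h^*)(f_0-Y)\|\le\Lambda\max\{\|h-h^*\|,\rho\}\ \text{ for all } h\in H.
\end{equation}
Then condition $(2_\rho)$ holds with probability at least $1-\delta/64$.
\end{Lemma}

\begin{proof}
For $h\in H$ let $d=\max\{\|h-h^*\|,\rho\}$ and $u=(h-h^*)/d$, and define
$$
g_h=\phi_{\kappa_2}(u)+\frac{2u\zeta}{d},\qquad W_h(j)=\frac1m\sum_{i\in I_j}g_h(Z_i)-\E g_h.
$$
Since $(h-Y)^2-(h^*-Y)^2=d^2\bigl(g_h+(u^2-\kappa_2^2)_+\bigr)$, it follows from \eqref{eq:ui} that
$$
\B_{h,h^*}(j)\ge R(h)-R(h^*)-d^2\Bigl(\frac\nu{64}+|W_h(j)|\Bigr).
$$
It is therefore enough to show that, for every $h$, $|W_h(j)|<\nu/2$ for more than $n/2$ indices. We will apply Theorem \ref{thm:tool} with the $n$ blocks as the observations. This requires a bound on the Rademacher average of the functions $W_h$ and a bound on $\E|W_h(j)|$.

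\smallskip
\emph{The Rademacher average.} Let $G=\{g_h:h\in H\}$. Both $u$ and $ru/d$ belong to $V$, so contraction and \eqref{eq:size} give $\Rad_N(G)\le4\kappa_2\gamma+2\gamma\le6\kappa_2\gamma$. Consequently,
$$
\E\sup_{h\in H}\Bigl|\frac1n\sum_{j=1}^n\omega_jW_h(j)\Bigr|\le2\Rad_{nm}(G)\le4\Rad_N(G)\le24\kappa_2\gamma.
$$
The first inequality is symmetrization: by Jensen's inequality one may replace $\E g_h$ by $g_h(Z_i')$ for an independent copy of the sample, and then each symmetric difference $g_h(Z_i)-g_h(Z_i')$ may be given its own sign. The second follows from \eqref{eq:mono} and $nm\ge N/2$.

\smallskip
\emph{The mean.} Put $v=(h^*-f_0)/d$, so that $\|v\|\le1$ and
$$
g_h=\phi_{\kappa_2}(u)+2uv+\frac{2u(f_0-Y)}d.
$$
Truncating $2uv$ to $[-2\kappa_2^2,2\kappa_2^2]$ changes it by at most $(u^2-\kappa_2^2)_++(v^2-\kappa_2^2)_+$. By \eqref{eq:ui} and \eqref{eq:anchor}, $g_h$ is thus the sum of a function with $L_1$ norm at most $\nu/32$ and a function with $L_2$ norm at most $3\kappa_2^2+2\Lambda/r$. Use the triangle inequality for the former and the variance of a mean for the latter:
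$$
\E|W_h(j)|\le\frac\nu{16}+\frac{3\kappa_2^2+2\Lambda/r}{\sqrt m}\le\frac\nu{16}+5\kappa_2^2\gamma.
$$

\smallskip
Now apply Theorem \ref{thm:tool} with $k=n$ and $\phi(y)=\min\{|y|,\nu/2\}$. With probability at least $1-\delta/64$, for all $h\in H$,
$$
\frac1n\sum_{j=1}^n\min\Bigl\{|W_h(j)|,\frac\nu2\Bigr\}\le\frac\nu{16}+5\kappa_2^2\gamma+96\kappa_2\gamma+\frac\nu8<\frac\nu4.
$$
Hence fewer than $n/2$ indices satisfy $|W_h(j)|\ge\nu/2$.
\end{proof}

\subsubsection*{Putting the pieces together}

In the first round, \eqref{eq:anchor} holds with $f_0=f^*$, $\rho=r$ and $\Lambda=L_T\sigma_T$, by the definition of $L_T$. Lemmas \ref{lem:dist} and \ref{lem:match} give $(1)$ and $(2_r)$ outside an event of probability $3\delta/64$, and Theorem \ref{thm:det} gives $(a)$.

Condition on a first sample for which $(1)$ and $(2_r)$ hold. This fixes $N_2$, $s$, the class $H=\bar F_1\subset U$ and its minimizer $h^*$.

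Suppose that $N_2$ is as in $(c)$. The same two lemmas, with $f_0=h^*$ and $\Lambda=L_{\bar T_1}\sigma_{\bar T_1}$, give $(1)$ and $(2_r)$ in the second round. Then $h^*\in F_2$ by Lemma \ref{lem:win}, and Theorem \ref{thm:det} applies because $(2_r)$ implies $(2_\rho)$ for every $\rho\ge r$.

Suppose instead that $N_2$ is only as in $(b)$. Take $f_0=f^*$, $\rho^2=4s^2+\eps$ and $\Lambda=L_T\sigma_T$. The inequalities
$$
\|f-f^*\|\le s\qquad\text{and}\qquad\|(f-f^*)(f^*-Y)\|\le\Lambda s
$$
hold on $F_1$, and hence on $\bar F_1$. So $\|f^*-h^*\|\le\rho$ and $\|(h-h^*)(f^*-Y)\|\le2\Lambda s\le\Lambda\rho$ for $h\in\bar F_1$, which implies \eqref{eq:anchor}. The two lemmas give $(1)$ and $(2_\rho)$, and Theorem \ref{thm:det} applies again.

In either case the second round fails with conditional probability at most $3\delta/64$. The total probability of failure is at most $6\delta/64<\delta$, and Theorem \ref{thm:main} is proved. \qed

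\appendix

\section{A second round without a winner}\label{sec:empty}

This appendix is not used in the proof of Theorem \ref{thm:main}. It shows that, with the tuning of Section \ref{sec:proc}, one cannot add the conclusion $F_2\ne\emptyset$ to part $(b)$.

Let $X$ be uniform on ten points, whose indicator functions are denoted by $a_k$ and $b_k$, $k\in\mathbb Z_5$. Assumption \ref{ass} holds for any class, with $\kappa\equiv4$. Take $\eps=1$, so that by \eqref{eq:tau},
\begin{equation}\label{eq:app}
\tau(f,h)\le\frac{\|f-h\|_\infty^2}{3200}+\frac1{40}.
\end{equation}
Let $v_k=\sum_l[k-l-1]\,b_l$, where $[i]\in\{0,\dots,4\}$ is the residue of $i$ modulo $5$. Then
$$
v_{k+1}-v_k=\sum_{l\ne k}b_l-4b_k.
$$
Let $D$ be a large number for which $c_2(D^2+1)/8$ is not an integer, and put $m_0=\lfloor c_2(D^2+1)/8\rfloor$. Define
$$
F=\{v_k\pm Da_k:k\in\mathbb Z_5\},\qquad Y=D^{5/2}\chi\sum_lb_l(X),
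$$
where $\chi$ is a $\{0,1\}$-valued variable with mean $4/m_0$ that is independent of $X$.

By symmetry, all ten members of $F$ minimize the risk, and the parameters of $T$ do not depend on which of them is called $f^*$. Take $f^*=v_0+Da_0$. The ratio $\|(f-f^*)\zeta\|^2/\|f-f^*\|^2$ equals $D^2$ for $f=v_0-Da_0$. For the other $f\ne f^*$ it is at most $D^2/2+O(D)$, because $\E Y^2=O(D^3)$. Thus $L_T\sigma_T=D$ when $D$ is large.

Let $N_1$ and $N_2$ be the least integers allowed in part $(b)$. Applying Lemmas \ref{lem:win}, \ref{lem:dist} and \ref{lem:match} to each minimizer, we have $F_1=F$ with probability at least $1-30\delta/64$. Keep $D$ fixed and let $\delta\to0$. Then $n\to\infty$, and the block size in the second round is eventually $m_0$.

We claim that, for large $D$, each $f\in(F+F)/2$ has an opponent $h\in(F+F)/2$ for which $-\B_{h,f}(1)$ exceeds the right-hand side of \eqref{eq:app} with probability greater than $1/2$. By the law of large numbers, it then follows that $\Pr(F_2=\emptyset)\to1$ as $\delta\to0$.

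To prove the claim, let $S_l=\sum_{i\in I_1}\chi_ib_l(X_i)$. As $D\to\infty$, these five counts converge in distribution to independent Poisson variables of mean $0.4$.
\begin{description}
\item{$\bullet$} If $f=v_k$, take $h=v_{k+1}$, so that $\|f-h\|_\infty=4$. The probability that $S_k=0$ and $\sum_{l\ne k}S_l\ge1$ tends to $e^{-0.4}(1-e^{-1.6})>0.53$. On that event $\B_{h,f}(1)\le16-2D^{5/2}/m_0$, which tends to $-\infty$.
\item{$\bullet$} Any other $f\in(F+F)/2$ satisfies $|f|\ge Da_k/2$ for some $k$. Take $h=v_0$, so that $\|f-h\|_\infty\le D$. Then
$$
\B_{h,f}(1)\le16+\frac{8D^{5/2}}{m_0}\sum_lS_l-\frac{D^2}{4m_0}\sum_{i\in I_1}a_k(X_i),
$$
which is less than $-D^2/50$ with probability tending to $1$.
\end{description}
This proves the claim.

\end{document}
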